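# Near-Optimal Menu Policies for Robust Data Center Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which servers of a heterogeneous data center to keep on is a robust Markov decision process. Its state space is exponential in the number of server blocks, although the load is driven by only a few modes. We study the stationary discounted problem with $n$ observed modes, rectangular uncertainty on their transitions, linear energy and switching costs, and a finite quality-of-service (QoS) cost that does not increase with capacity. We prove that, starting with all servers off, some $(1+\varepsilon)$-optimal robust policy uses only $N(n,\varepsilon)$ server configurations. This number is independent of the blocks, job classes, costs, transition probabilities and discount factor. For convex QoS costs and fractional server counts, such a policy is found by solving a number of polynomial-size convex programs that depends only on $n$ and $\varepsilon$. Integer counts cost at most two more servers per block. The bound $N$ is a tower of exponentials of height $O(n)$. For integer counts and general monotone QoS costs, we show that height $\Omega(n)$ is necessary at an accuracy of order $1/(n\log^2 n)$.

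***Keywords:*** data center control, robust Markov decision process, finite adaptability, approximation scheme

## 1 Introduction

An idle server wastes electricity, but switching it off and on again also has a price. A data center operator faces this trade-off for many blocks of servers at once. The blocks share their jobs, and the law of the future load is only partly known.

Weng, Qiu, Costanzo, Yin and Sinopoli [1] formulated this problem as a robust Markov Decision Process (MDP) [2, 3]. In their model, the load follows a small set of modes, such as peak, normal and off-peak. They sought a policy that is short to describe and can be computed for a large data center. With $B$ blocks, their rule stores $2^B$ target configurations per mode, and their algorithm is exponential in $B$. Moreover, that rule need not be optimal when $B\ge 2$ (Example 1). In general, the exact thresholds of one resource depend on the levels of the others, as Eberly and Van Mieghem [4] showed for capacity investment.

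Related algorithms do not resolve this difficulty. Right-sizing was studied for one server type by Lin et al. [5]. For several types, Albers and Quedenfeld [6] give an approximation scheme that needs the load in advance and is exponential in the number of types. The scheme of Halman and Nannicini [7] needs a scalar state. Complexity bounds for dual dynamic programming grow at least exponentially with the dimension [8] or with the horizon [9]. Cetin, Chen and Goldberg [10] obtain an additive guarantee for stochastic packing with a simulator of the true law. Coester and Tudose [11] study switching problems with Markov requests in a fixed environment.

The closest idea to ours is *finite adaptability*, introduced by Bertsimas and Caramanis [12], where decisions are restricted to a short precomputed list. Even with two stages, a list of polynomial length can be far from optimal [13], and general bounds on its length depend on the dimensions of the problem [14].

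In this paper, we show that a list of bounded length suffices for stationary data center control over an infinite horizon. A *menu policy* stores $N$ configurations and a table that selects the next one from the current one and the current mode. Assuming linear energy and switching costs and a finite nonincreasing QoS cost, we prove three results.

- A menu whose size depends only on the number of modes and on $\varepsilon$ is $(1+\varepsilon)$-optimal from the all-off state (Theorem 1). No convexity, mixing or irreducibility is assumed.
- For convex QoS costs, such a policy can be computed by convex programming. With polyhedral data, the time is $F(n,\varepsilon)$ times a fixed polynomial in the input length. This holds for fractional server counts, and for integer counts up to two extra servers per block (Theorem 2).
- Our bound on the menu is a tower of height $O(n)$, and this height is necessary in the generality of Theorem 1 (Theorem 3).

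Thus, for approximate control of the convex model, the exponential dependence on the number of blocks can be removed. To our knowledge, this is the first approximation scheme for the model of [1] with an unbounded number of blocks. Its constants are far too large for direct use.

The proof borrows several ideas. Commute times were used for Markov paging by Karlin, Phillips and Raghavan [15]. Grouping states by time scale is classical [16]. Our penalized choice of a base configuration is in the spirit of Ekeland [17], and our pigeonhole argument over scales resembles the proof of the regularity lemma [18].

## 2 Background and Problem Definition

We first recall the model of [1] in its stationary form, and then define menu policies.

### 2.1 Data Center Control

We write $[m]=\{1,\dots,m\}$. For vectors, the order, the positive part $|z|_+$, the minimum $\wedge$ and the maximum $\vee$ are componentwise.

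Block $b\in[B]$ has $M_b$ servers. A *configuration* $x\in X$ gives the number of servers on in each block. In the *integer* model, $X=\prod_b\{0,\dots,M_b\}$. In the *fluid* model, $X=\prod_b[0,M_b]$. The set $\Theta$ of modes has $n\ge2$ elements.

At step $t\ge0$, the controller observes $(x_t,\theta_t)$ and chooses $x_{t+1}$. Then $\theta_{t+1}$ is drawn. The cost of the step is $c^\pm(x_t,x_{t+1})+g(x_{t+1},\theta_{t+1})$, where
$$c^\pm(x,a)=c^+\cdot|a-x|_++c^-\cdot|x-a|_+,\qquad g(a,\theta)=E\cdot a+q(a,\theta).$$
The vectors $c^+,c^-,E$ are nonnegative. Throughout, **the QoS cost $q(a,\theta)$ is finite, nonnegative, continuous and nonincreasing in $a$.**

In [1], $q(a,\theta)$ is the expected cost of optimally balancing the job classes over the blocks, given the mode. It is finite if jobs can be dropped at a penalty. We charge the operating cost of a slot to the action that determines it, absorbing one discount factor into $g$. This omits only the operating cost of the initial slot, which no policy affects.

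### 2.2 Robust MDP

Each mode $\theta$ has a nonempty compact set $\mathcal P^\theta$ of distributions on $\Theta$. A *strategy of nature* selects the law of $\theta_{t+1}$ in $\mathcal P^{\theta_t}$ as a function of the history. Policies are deterministic functions of the history. The *cost* of a policy is the supremum, over the strategies of nature, of its expected total cost discounted by $\gamma\in(0,1)$.

The optimal cost is the unique bounded solution of
$$V(x,\theta)=\min_{a\in X}\Big\{c^\pm(x,a)+\max_{P\in\mathcal P^\theta}\mathbb E_{\theta'\sim P}\big[g(a,\theta')+\gamma V(a,\theta')\big]\Big\},\tag{1}$$
and choosing a minimizer in each state is an optimal stationary policy [2, 3]. The same holds when the actions are restricted to a finite subset of $X$. We write $W(\theta)=V(0,\theta)$.

### 2.3 Menu Policy

A threshold rule in the sense of [1] either keeps the current configuration or moves to one of $2^B$ targets determined by the mode. Such rules are not always optimal.

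**Example 1.** Let $M_1=1$, $M_2=4$, $E=0$, $c^+=c^-=(1,1)$ and $q(a,\theta)=3(1-a_1)$. From $(0,x_2)$, the only optimal action is $(1,x_2)$. Hence five targets are needed, while $2^B=4$. The QoS cost is linear, so Theorem 1 and Corollary 1 of [1] fail as stated. We do not use them.

Fix the initial configuration $x_0$. A *menu policy of size $N$* consists of configurations $y_1,\dots,y_N$ and a table $\varphi:\{0,\dots,N\}\times\Theta\to[N]$. It starts at index $0$, with $y_0=x_0$. From index $i$ in mode $\theta$, it moves to index $\varphi(i,\theta)$ and selects the configuration with that index.

## 3 Near-Optimality of Menu Policies

We now prove the main result, and then derive a solving method from it.

**Theorem 1.** *For every $n\ge2$ and $\varepsilon\in(0,1]$ there is a computable integer $N(n,\varepsilon)$ with the following property. For every instance of Section 2 with $n$ modes, integer or fluid, and every initial state $(x_0,\theta_0)$, some menu policy of size $N(n,\varepsilon)$ has cost at most*
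$$V(x_0,\theta_0)+\varepsilon V(0,\theta_0).$$
*In particular, this policy is $(1+\varepsilon)$-optimal when $x_0=0$. The number $N(n,\varepsilon)$ is at most a tower of $O(n)$ twos with $1/\varepsilon$ on top.*

The idea is to replay a short piece of a good policy many times from one base configuration. Servers that are cheap to switch can be reset at each replay. Servers that are expensive to switch are held on. The main difficulty is to choose the base so that both operations cost little, whatever nature does.

### 3.1 First Reductions

It suffices to find a history-dependent policy that has the required cost and takes its actions in a set $Y$ of bounded size. Indeed, the robust MDP restricted to $Y$ then has an optimal stationary policy, which is a menu policy.

We may also assume $c^-=0$. Along any trajectory,
$$\sum_t\gamma^t|x_t-x_{t+1}|_+=x_0+\sum_t\gamma^t\big(|x_{t+1}-x_t|_+-(1-\gamma)x_{t+1}\big).$$
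Up to the constant $c^-\cdot x_0$, the instance is therefore equivalent to one with switch-on prices $\beta=c^++c^-$, no switch-off cost, and energy prices $E-(1-\gamma)c^-$.

If this energy price is negative for some blocks, first lower their $c^-_b$ to $E_b/(1-\gamma)$, which can only lower $V$. These blocks then have zero transformed energy price. Replacing their levels by their running maxima does not increase the cost of any policy. The new policy never switches them off, so it has the same cost in the original instance. The replacement turns $N$ configurations into at most $N2^N$.

Until the end of Section 3.4, the switching cost is thus $p(x,z)=\beta\cdot|z-x|_+$. It satisfies the triangle inequality, so (1) gives
$$V(x,\theta)\le p(x,z)+V(z,\theta),\quad\text{with equality if $z$ is optimal at }(x,\theta).\tag{2}$$
In particular, $V$ is continuous and nonincreasing in $x$, and $0\le V(x,\theta)\le W(\theta)$.

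Let $a$ be optimal at $(x,\theta)$ and let $P\in\mathcal P^\theta$. By (1) and (2),
$$V(x,\theta)\ge p(x,a)+\gamma\,\mathbb E_PV(a,\theta')\ge\gamma\,\mathbb E_PV(x,\theta').$$
Hence, for every fixed $x$ and every strategy of nature,
$$\gamma^tV(x,\theta_t)\ \text{ is a nonnegative supermartingale.}\tag{3}$$

### 3.2 A Clock for the Modes

Transitions may occur on very different time scales, so we give each one a weight. Define
$$r(\theta,\theta')=\sup\,\mathbb E[\gamma^{\tau}\mid\theta_0=\theta],\qquad \tau=\min\{t\ge1:\theta_t=\theta'\},$$
where the supremum is over the strategies of nature and $\gamma^\infty=0$. Concatenating strategies shows that $r(\theta,\theta'')\ge r(\theta,\theta')r(\theta',\theta'')$. Therefore
$$d(\theta,\theta')=1-\min\{r(\theta,\theta'),r(\theta',\theta)\}\in[1-\gamma,1]$$
is symmetric and satisfies the triangle inequality. Note that $d(\theta,\theta)>0$.

Consider all sequences of modes from $\theta$ to $\theta'$ with at least one step. The *weight* $w(\theta,\theta')$ is the minimum, over these sequences, of the largest value of $d$ on a step. It is symmetric, and
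$$w(\theta,\theta'')\le\max\{w(\theta,\theta'),w(\theta',\theta'')\},\qquad\text{so that}\quad w(\theta,\theta)\le w(\theta,\theta').\tag{4}$$

The first step of an optimal closed sequence shows that $d(\theta,\theta)\le2w(\theta,\theta)$. Between distinct modes, an optimal sequence needs at most $n-1$ steps. Hence $w\le d\le nw$. Off the diagonal, every value of $w$ is an edge length of a minimum spanning tree for $d$. So **$w$ takes at most $2n-1$ values.**

Let $\sigma_0=1/(2n)$. Two modes are in the same *region* if they are equal or their weight is at most $\sigma_0$. By (4), this is an equivalence relation. Let $\Lambda(\theta)$ be the maximum of $W$ on the region of $\theta$.

**Lemma 1.**

*(a) $W\le\Lambda\le2W$. If $w(\theta,\theta')\le\sigma_0$, then $|V(x,\theta)-V(x,\theta')|\le n\,w(\theta,\theta')\Lambda(\theta)$ for all $x$.*

*(b) For every strategy of nature, $\mathbb E\sum_{t\ge0}\gamma^{t+1}w(\theta_t,\theta_{t+1})\Lambda(\theta_{t+1})\le2n^2W(\theta_0)$.*

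*(c) Let $\omega=w(\theta,\theta)\le\sigma_0$. For every $z\in X$ there is $z'\in X$ with $z'\le z$, $E\cdot z'\le4\omega\Lambda(\theta)$ and $V(z',\theta)\le V(z,\theta)+4\omega\Lambda(\theta)$.*

**Proof.** (a) Optional stopping in (3) gives
$$r(\theta,\theta')V(x,\theta')\le V(x,\theta).\tag{5}$$
Thus $V(x,\theta')-V(x,\theta)\le d(\theta,\theta')W(\theta')$. Both claims follow, since $d\le nw\le1/2$ between distinct modes of a region.

(b) Fix $(\theta,\theta')$, and let $t_1<t_2<\cdots$ be the times $t$ with $(\theta_{t-1},\theta_t)=(\theta,\theta')$. Then $\mathbb E\gamma^{t_1}\le r(\theta_0,\theta')$. Given the history at $t_i$, the expectation of $\gamma^{t_{i+1}-t_i}$ is at most $r(\theta',\theta)r(\theta,\theta')$ if $\theta\ne\theta'$, and at most $r(\theta,\theta)$ otherwise. Both are at most $1-d(\theta,\theta')$. Hence
$$\sum_i\mathbb E\gamma^{t_i}\le r(\theta_0,\theta')/d(\theta,\theta').$$
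This pair contributes at most $2r(\theta_0,\theta')W(\theta')$, which is at most $2W(\theta_0)$ by (5). There are $n^2$ pairs.

(c) Let $m=\min_{z'\le z}\{V(z',\theta)+E\cdot z'\}$. Run the optimal policy from $(z,\theta)$ until the first return $\tau$ to $\theta$. If $\tau<\infty$, let $\bar z=x_0\wedge\dots\wedge x_\tau\le z$. The undiscounted switching costs are at least $p(\bar z,x_\tau)$, and the energy cost is at least $E\cdot\bar z$. By (2), the discounted cost before $\tau$, plus $\gamma^\tau V(x_\tau,\theta)$, is at least $\gamma^\tau m$.

Therefore $V(z,\theta)\ge r(\theta,\theta)m\ge(1-2\omega)m$. Since $2\omega\le1/2$, we get $m\le V(z,\theta)+4\omega\Lambda(\theta)$. A minimizer $z'$ also satisfies $V(z',\theta)\ge V(z,\theta)$, which gives both claims. $\square$

The *clock* at time $t$ is $\sum_{s<t}w(\theta_s,\theta_{s+1})$. Let $\tau_\sigma$ be the first time at which it exceeds $\sigma$. This time is bounded, because $w\ge1-\gamma$. By Lemma 1(b), we can afford to lose a small multiple of $\Lambda$ per unit of clock.

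### 3.3 Plans

Let $0<\sigma\le\sigma_0$ and $0<\varepsilon\le1$. A *$(\sigma,\varepsilon)$-plan from $(x,\theta)$ with slack $C$* is a policy for the steps $t<\tau_\sigma$. It starts at $(x,\theta)$, takes its actions in a finite set $Y$, and satisfies two conditions. Its *size* is $|Y|$.

**(P1)** For every strategy of nature and every stopping time $\tau$ with $1\le\tau\le\tau_\sigma$,
$$\mathbb E\Big[\sum_{t<\tau}\gamma^t\big((1-\varepsilon)p(x_t,x_{t+1})+g(x_{t+1},\theta_{t+1})\big)+\gamma^\tau V(x_\tau,\theta_\tau)\Big]\le V(x,\theta)+\varepsilon\sigma\Lambda(\theta).$$

**(P2)** For every $z\in Y$,
$$(1-\varepsilon)p(x,z)+V(z,\theta)\le V(x,\theta)+C\sigma\Lambda(\theta).$$

The first condition says that the plan loses little on average. The second controls each of its configurations, however unlikely.

**Lemma 2.** *Let $0<s\le\sigma\le\sigma_0$ and $\varepsilon\le1/2$. Suppose every state has an $(s,\varepsilon)$-plan with slack $C$ and size at most $N$. Then every state has a $(\sigma,2\varepsilon)$-plan with slack $2C+2n$ and size at most $(nN)^{\lceil\sigma/s\rceil}$.*

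**Proof.** Run the given plans one after another. At most $m=\lceil\sigma/s\rceil\le2\sigma/s$ of them start before $\tau_\sigma$, all in the initial region. Each has at most $nN$ possible final states. So at most $N\sum_{i<m}(nN)^i\le(nN)^m$ actions occur.

Apply (P1) conditionally at each start and add. The values of $V$ telescope, and the total error is at most $m\varepsilon s\Lambda\le2\varepsilon\sigma\Lambda$.

For (P2), add the inequalities (P2) along a history that leads to the action $z$, and use the triangle inequality for $p$. Their errors total at most $2C\sigma\Lambda$. By Lemma 1(a), changing the mode argument of $V$ from each start to the next costs at most $n\sigma\Lambda$ in total. Changing it back to $\theta$ costs at most $n\sigma\Lambda$ more. $\square$

The size in Lemma 2 grows with $\sigma/s$. The next proposition removes this dependence. Let $C_j=2n(2^j-1)$, so that $C_j=2C_{j-1}+2n$.

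**Proposition 1.** *For $j\ge0$ and $\varepsilon\in(0,1]$ there is an integer $N_j(\varepsilon)$, depending only on $n,j,\varepsilon$, with the following property. If $0<\sigma\le\sigma_0$ and at most $j$ distinct values of $w$ are at most $\sigma$, then every state has a $(\sigma,\varepsilon)$-plan with slack $C_j$ and size at most $N_j(\varepsilon)$.*

**Proof.** Fix the state $(x,\theta)$. If $w(\theta,\theta)>\sigma$, then $\tau_\sigma=1$ by (4). One optimal action is then a plan with slack $0$, by (1) and (2). This covers $j=0$, with $N_0=1$.

We proceed by induction on $j$, assuming $w(\theta,\theta)\le\sigma$. Put $\alpha=1-\varepsilon$, $\delta=\varepsilon/30$ and $C=C_j\ge4$. Define
$$G(k)=\big(nN_{j-1}(\delta/2)\big)^{\lceil2k\rceil},\qquad \ell_i=2n(2C/\delta^3)^i,\qquad I=\lceil4/\delta\rceil,$$
$$K=nG(\ell_I)\,\ell_I,\qquad N_j(\varepsilon)=G(K/\delta).$$

Let $u$ be the largest value of $w$ that is at most $\sigma$. At most $j-1$ values of $w$ are at most $u/2$. The induction hypothesis and Lemma 2 therefore give:

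$(*)$ For $1\le k\le\sigma/u$, every state has a $(ku,\delta)$-plan with slack $C$ and size at most $G(k)$.

If $\sigma/u\le K/\delta$, taking $k=\sigma/u$ finishes the proof. Assume from now on that $\sigma/u>K/\delta$.

*Step 1: units.* Let $\Gamma=\{\theta':w(\theta,\theta')\le u\}$. By (4), all modes visited before $\tau_\sigma$ lie in $\Gamma$. Choose $\theta^\circ\in\Gamma$ minimizing $w(\theta^\circ,\theta^\circ)$, and call the minimum $\omega$. Then $\omega\le u$, and every step from a mode of $\Gamma$ has weight at least $\omega$. Write
$$\Lambda=\Lambda(\theta),\quad U=u\Lambda,\quad\rho=\omega\Lambda,\quad T=u/\omega,\quad v(z)=V(z,\theta^\circ).$$
Thus $U=T\rho\ge\rho$, and
$$\tau_\sigma\le2\sigma/\omega,\qquad KU\le\delta\sigma\Lambda,\qquad|V(z,\theta')-v(z)|\le nU\quad(\theta'\in\Gamma).\tag{6}$$

Call a block *$\ell$-slow* if $\beta_b>\ell TE_b$. Let $e_\ell(z)$ be the sum of $E_bz_b$ over the $\ell$-slow blocks. Let $S$ be the set of $K$-slow blocks, and let $p_S$ be the part of $p$ due to them.

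*Step 2: choice of the base.* Define
$$\Phi(z)=v(z)+\alpha\,p_S(x,z),\qquad\Phi^*=\min_X\Phi\le v(x),$$
$$\mu(\ell)=\min\{e_\ell(z):\ z\in X,\ \Phi(z)\le\Phi^*+\ell U\}.$$
The function $\mu$ is nonnegative and nonincreasing.

By Lemma 1(c) at $\theta^\circ$, any configuration can be lowered to one with energy at most $4\rho$, while $\Phi$ increases by at most $4\rho$. Applied to a minimizer of $\Phi$, this gives $\mu(\ell_0)\le4\rho$, because $\ell_0\ge4$. Hence some $i<I$ satisfies $\mu(\ell_i)\le\mu(\ell_{i+1})+\delta\rho$. Put
$$\ell=\ell_i,\qquad L=\ell_{i+1},\qquad k=\ell/\delta.$$
Then $2n\le\ell\le k\le L\le\ell_I\le K$ and $2Ck=\delta^2L$.

Lowering a minimizer for $\mu(\ell)$ in the same way gives a *base* $y$ with
$$\Phi(y)\le\Phi^*+2\ell U,\qquad e_\ell(y)\le\mu(L)+\delta\rho,\qquad E\cdot y\le4\rho.\tag{7}$$
The last bound implies $\sum_{b\notin S}\beta_by_b\le4KU$. Therefore
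$$\alpha\,p(x,y)+v(y)\le\Phi(y)+4KU\le v(x)+6KU.\tag{8}$$

*Step 3: short plans keep almost all slow servers of the base.* For each $\theta'\in\Gamma$, take from $(*)$ a $(ku,\delta)$-plan from $(y,\theta')$. Let $Z$ be the union of their action sets, so that $|Z|\le K/\ell_I$. For $z\in Z$, (P2) and (6) give
$$(1-\delta)p(y,z)+v(z)\le v(y)+(C+1)kU.\tag{9}$$
We have $\alpha+\delta\le1-\delta$ and $p_S(x,z)\le p_S(x,y)+p(y,z)$. It follows that
$$\Phi(z)+\delta\,p(y,z)\le\Phi(y)+(C+1)kU\le\Phi^*+\delta^2LU.$$
Consequently $e_L(z)\ge\mu(L)$ and $p(y,z)\le\delta LU$. The latter bound gives $e_L(|z-y|_+)\le p(y,z)/(LT)\le\delta\rho$. Using (7),
$$e_\ell(y\wedge z)\ge e_L(y\wedge z)=e_L(z)-e_L(|z-y|_+)\ge e_\ell(y)-2\delta\rho.$$
In other words,
$$e_\ell(|y-z|_+)\le2\delta\rho\qquad(z\in Z).\tag{10}$$

*Step 4: the new plan.* Define a *floor* $f\in X$ by
$$f_b=\begin{cases}0&\text{if $b$ is not $\ell$-slow},\\ y_b&\text{if $b$ is $\ell$-slow and }b\notin S,\\ \max\{z_b:z\in Z\cup\{y\}\}&\text{if }b\in S.\end{cases}$$
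It satisfies
$$p(f,y)\le4\ell U,\qquad p(y,f)\le\delta KU,\qquad E\cdot|f-z|_+\le3\delta\rho\quad(z\in Z).\tag{11}$$
The first bound follows from $E\cdot y\le4\rho$. The second follows by summing $p(y,z)\le\delta LU$ over $Z$. For the third, $|f-y|_+$ is supported on $S$, so its energy is at most $p(y,f)/(KT)\le\delta\rho$. Now add (10).

The new plan works in *rounds*. A round ends when its own clock exceeds $ku$. In a round that starts in mode $\theta'$, we simulate the chosen plan from $(y,\theta')$, regardless of the actual configuration. Whenever the simulation selects $z$, we select $z\vee f$. The size of this plan is at most $|Z|\le N_j(\varepsilon)$.

For (P2), use (6), (8), (9) and (11):
$$\begin{aligned}\alpha p(x,z\vee f)+V(z\vee f,\theta)&\le\alpha p(x,y)+\alpha p(y,z)+p(y,f)+v(z)+nU\\&\le V(x,\theta)+9KU\le V(x,\theta)+C\sigma\Lambda.\end{aligned}$$

*Step 5: proof of (P1).* Fix a strategy of nature and a stopping time $1\le\tau\le\tau_\sigma$. Let $0=t_0<\dots<t_m$ be the starts of rounds before $\tau$, and put $t_{m+1}=\tau$. There are at most $2\sigma/(ku)$ such rounds. Let $z^i$ be the last simulated configuration of round $i$.

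Discount the simulated cost of round $i$ to time $0$, and multiply its switching costs by $\alpha$. Write the result as $A_i+D_i$, where $D_i$ is the part due to switching on servers in $S$. Applying (P1) to each simulation, conditionally at its start, gives
$$\mathbb E\sum_{i\le m}\Big[A_i+D_i+\gamma^{t_{i+1}}V(z^i,\theta_{t_{i+1}})-\gamma^{t_i}V(y,\theta_{t_i})\Big]\le2\delta\sigma\Lambda.\tag{12}$$

By (7), $\Phi(y)\le\Phi(z^i)+2\ell U$. Hence $v(y)\le v(z^i)+\alpha p_S(y,z^i)+2\ell U$. Also, $D_i\ge\gamma^{t_{i+1}}\alpha p_S(y,z^i)$. For $i<m$, the mode $\theta_{t_{i+1}}$ lies in $\Gamma$, so (6) yields
$$D_i+\gamma^{t_{i+1}}V(z^i,\theta_{t_{i+1}})\ge\gamma^{t_{i+1}}V(y,\theta_{t_{i+1}})-3\ell U.$$
Substitute this in (12) and drop $D_m\ge0$. The sum telescopes. Since $\ell/k=\delta$,
$$\mathbb E\Big[\sum_{i\le m}A_i+\gamma^\tau V(z^m,\theta_\tau)\Big]\le V(y,\theta)+8\delta\sigma\Lambda.\tag{13}$$

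We now compare the actual plan with the simulations. Its actions all equal $f$ on $S$, so it does not pay the terms $D_i$. Outside $S$, taking the maximum with $f$ does not increase switching costs within a round. Its final value is at most $V(z^m,\theta_\tau)$, by monotonicity. By (6) and (11), its remaining costs are bounded as follows.

- Reaching the floor at time $0$ costs at most $\alpha p(x,f)\le\alpha p(x,y)+KU$.
- Starting a round from above $f$, rather than from $y$, costs at most $p(f,y)\le4\ell U$ more. Over all rounds, this is at most $8\delta\sigma\Lambda$.
- Since $q$ is nonincreasing, holding the floor costs at most $3\delta\rho$ more per step. Over all steps, this is at most $6\delta\sigma\Lambda$.

By (13), (8) and (6), the left side of (P1) is at most
$$\alpha p(x,y)+V(y,\theta)+KU+22\delta\sigma\Lambda\le V(x,\theta)+8KU+22\delta\sigma\Lambda\le V(x,\theta)+\varepsilon\sigma\Lambda.\qquad\square$$

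### 3.4 Infinite Horizon

**Proof of Theorem 1.** Put $\eta=\varepsilon/(20n^2)$, $m=\lceil n/\eta\rceil$ and $W_0=W(\theta_0)$. By Proposition 1, every state has a $(\sigma_0,\eta)$-plan of size at most $N'=N_{2n-1}(\eta)$.

Run these plans in successive phases, starting at times $0=s_0<s_1<\cdots$. In phases $m,2m,\dots$, use the plan from $(0,\theta_{s_i})$ instead of the plan from the actual state. Its first switching cost can only be smaller than it would be from $0$. Counting as in Lemma 2, this policy uses at most $(n+1)(nN')^m$ configurations.

Fix a strategy of nature, and let $a_i=\mathbb E[\gamma^{s_i}W(\theta_{s_i})]$. By (3), this sequence is nonincreasing. Moreover,
$$\sigma_0\gamma^{s_{i+1}}W(\theta_{s_{i+1}})\le\sum_{s_i\le t<s_{i+1}}\gamma^{t+1}w(\theta_t,\theta_{t+1})\Lambda(\theta_{t+1}).$$
Indeed, if the last weight exceeds $\sigma_0$, its term alone suffices. Otherwise the whole phase stays in one region, and its weights sum to more than $\sigma_0$.

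Lemma 1(b) now gives $\sum_{i\ge1}a_i\le4n^3W_0$. By monotonicity, $\sum_{i\ge1}a_{im}\le4n^3W_0/m$.

Let $J$ be the expected discounted cost of the policy. Summing (P1) over the phases gives
$$(1-\eta)J\le V(x_0,\theta_0)+2\eta\sigma_0\sum_{i\ge0}a_i+\sum_{i\ge1}a_{im}\le V(x_0,\theta_0)+9n^2\eta W_0.$$
Since $V(x_0,\theta_0)\le W_0$ and $\eta\le1/2$, we obtain $J\le V(x_0,\theta_0)+20n^2\eta W_0$, as required.

Finally, the recursion in Proposition 1 has $2n-1$ levels. Each divides the accuracy by $60$ and applies a bounded number of exponentials. This gives the stated bound on $N(n,\varepsilon)$. $\square$

### 3.5 Solving Method

We return to general $c^+$ and $c^-$. The construction above uses the unknown function $V$. Once the size of the menu is bounded, however, we can optimize the menu directly. For a table $\varphi$, consider the following program, with $y_0=x_0$ and variables $y_1,\dots,y_N\in\prod_b[0,M_b]$ and $v(i,\theta)\in\mathbb R$:
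$$\begin{aligned}\min\ \ &v(0,\theta_0)\\ \text{s.t.}\ \ &v(i,\theta)\ge c^\pm(y_i,y_{i'})+\max_{P\in\mathcal P^\theta}\mathbb E_{\theta'\sim P}\big[g(y_{i'},\theta')+\gamma v(i',\theta')\big]\\&\text{for all }(i,\theta),\text{ where }i'=\varphi(i,\theta).\end{aligned}\tag{14}$$

**Algorithm 1** Best-Menu

1. Set $N=N(n,\varepsilon)$.
2. Solve (14) for each of the $N^{(N+1)n}$ tables $\varphi$.
3. Return the table and the configurations with the smallest value.

**Theorem 2.** *Assume that each $q(\cdot,\theta)$ is defined on $\prod_b[0,M_b]$, satisfies the conditions of Section 2.1 there, and is convex.*

*(a) Each program (14) is convex. In the fluid model, Algorithm 1 returns a policy of cost at most $V(x_0,\theta_0)+\varepsilon V(0,\theta_0)$.*

*(b) Suppose the data are rational, each $\mathcal P^\theta$ is given by linear inequalities, and each $q(a,\theta)$ is the minimum of a given linear program with right-hand side affine in $a$. Then the running time is at most $F(n,\varepsilon)$ times a fixed polynomial in the binary input length, for a computable function $F$.*

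*(c) In the integer model, with $V$ its optimal cost, a rounding of the returned policy has cost at most*
$$V(x_0,\theta_0)+\varepsilon V(0,\theta_0)+\sum_b\Big(c^+_b+\frac{2E_b}{1-\gamma}\Big).$$

**Proof.** (a) The right side of each constraint is a maximum of convex functions of $(y,v)$. For fixed $y$, the constraints say that $v$ dominates its image under the robust evaluation operator of the menu policy. This operator is a monotone contraction. So the least feasible $v$ is the cost of that policy, and Theorem 1 applies.

(b) Introduce epigraph variables for $c^\pm$ and $q$, and dualize each maximum over $P$. Program (14) becomes a linear program of size polynomial in $N$ and the input length.

(c) The fluid optimum is at most the integer optimum. Fix a block, and let $z_t$ be its level under the fluid policy. Start from $\hat z_0=z_0$, and let $\hat z_{t+1}$ be the point of $\{\lceil z_{t+1}\rceil,\lceil z_{t+1}\rceil+1\}$ closest to $\hat z_t$. Then $\hat z_t\le M_b$ and $z_t\le\hat z_t\le z_t+2$. Thus the QoS cost does not increase, and the energy cost increases by at most $2E_b$ per step.

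An upward move of $\hat z$ ends at or below $z+1$, and a downward move ends at or above $z+1$. Group the moves into maximal runs in one direction. During a run, $\hat z$ moves no farther than $z$ has moved in that direction since the end of the previous run (or since time $0$). The only exception is an initial upward run, where it may move one unit more.

Up to any time, the rounded policy therefore switches on at most one more server than the fluid policy, and switches off no more. Summation by parts gives the same bounds for the discounted totals. $\square$

Part (b) covers interval and $\ell_1$ uncertainty sets. The rounding in (c) is a two-threshold rule in each block.

Some extra term in (c) is unavoidable for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. Take $M_b=E_b=1$, no switching costs, and
$$q(a,\theta)=(B+1)\sum_j\Big|1-\sum_{b\text{ serves class }j}a_b\Big|_+.$$
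The integer problem is then set cover, which is NP-hard to approximate within any constant factor [19].

## 4 A Lower Bound on the Menu Size

We show that the tower in Theorem 1 cannot be avoided. The QoS cost below is monotone, but we do not claim that it arises from a queueing model.

**Theorem 3.** *There is $\kappa>0$ such that, for all large $n$, some integer instance with $n$ modes and known transitions has the following property. Every policy that starts from $(0,\theta_0)$ and costs at most $\big(1+\kappa/(n\log^2n)\big)V(0,\theta_0)$ uses a number of configurations at least a tower of $\lfloor\kappa n\rfloor$ twos.*

**Proof.** *The instance.* Fix a large integer $h$. Put
$$c=\lceil3\ln h\rceil,\quad m_1=h,\quad m_{i+1}=2^{\lfloor\sqrt{m_i}\rfloor},\quad\nu_i=m_i/c,\quad\beta_0=1,\quad\beta_i=\nu_i\beta_{i-1}.$$
Let $\mathcal L_0=[4h]$, and let $\mathcal L_i$ be the family of $m_i$-element subsets of $\mathcal L_{i-1}$. By induction, $|\mathcal L_i|\ge4m_{i+1}$. We call the elements of $\mathcal L_i$ *labels*. For $i<h$, each label in $\mathcal L_i$ is also a block with one server. Its switch-on price is $\beta_i$, switching it off is free, and its energy price $E_i$ is chosen below.

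The modes run through nested *epochs*.

- An epoch of level $0$ has one idle step, followed by a test of a uniformly random label of $\mathcal L_0$. The test is passed if that server is on.
- An epoch of level $i\ge1$ begins with a geometric stay in an idle mode. It then runs $R$ epochs of level $i-1$, where $R\ge1$ is geometric with mean $\nu_i$. It ends with a test. This test is passed if, for some $Q\in\mathcal L_i$, all servers in $Q$ are on and, when $i<h$, the server $Q$ is on too.

The process is one epoch of level $h$, followed by an absorbing mode. Each test is preceded by a mode that announces it. All the random counts are geometric, so this is a Markov chain with $11h+2$ modes. A failed test costs the sum $\Pi$ of all switch-on prices, and there is no other QoS cost.

The *label of an epoch* is the tested label at level $0$. At higher levels, it is the first valid $Q$ in a fixed order, or a default label if the test fails. It is thus determined by the configuration at the test.

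*Ideal cost.* Consider an epoch of level $i\ge1$ with label $Q$, whose subepochs have labels $Q_1,\dots,Q_R$. Charge it
$$\beta_{i-1}\,|Q\cup\{Q_1,\dots,Q_R\}|=c\beta_i+\beta_{i-1}\,|\{Q_1,\dots,Q_R\}\setminus Q|.$$
The *ideal cost* is the sum of all charges. The *waste* $D$ of an epoch is the sum of the second terms, over that epoch and all epochs nested in it. There are on average $\beta_h/\beta_i$ epochs of level $i$. So the expected ideal cost is $hc\beta_h+\mathbb ED$, where $D$ is the waste of the top epoch.

A reference policy passes every test, chooses $Q$ to contain $Q_1,\dots,Q_{\min(R,m_i)}$, and holds each server of $\mathcal L_{i-1}$ that it uses until the current epoch of level $i$ ends. Since $\mathbb E|R-m_i|_+\le\nu_ie^{-c}$, its expected waste is at most $he^{-c}\beta_h\le h^{-2}\beta_h$.

For any $\zeta>0$, we can choose the remaining parameters so that the reference policy costs at most its expected ideal cost plus $\zeta$, while every policy costs at least its own expected ideal cost minus $\zeta$. To do so, proceed for $i=1,\dots,h$:

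1. Choose $E_{i-1}>0$ so small that running all of $\mathcal L_{i-1}$ throughout the epochs of level $i$, outside their initial idle stays, has negligible expected cost.
2. Make those idle stays so long that, with probability as close to $1$ as we wish, running one such server through a stay costs more than $\beta_{i-1}$.

The claim on the reference policy follows from the first choice. Under any policy, a server charged to an epoch was switched on during it, was on throughout its idle stay, or is named by a failed test. In the last case, the penalty $\Pi$ pays for all servers named by that test. This proves the lower bound without discounting. Finally, the ideal cost is at most $\Pi$ times the number of epochs, which is integrable and independent of the policy. Discounting therefore has a uniformly negligible effect when $\gamma$ is close to $1$.

*Small families force waste.* For an epoch of level $i$ with label $Q$ and waste $D$, and for $\mathcal F\subseteq\mathcal L_i$, put
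$$\xi(\mathcal F)=\min\{1,\ D/\beta_i+\mathbf 1[Q\notin\mathcal F]\},\qquad a_i=\frac1c-\sum_{l=1}^i\big(e^{-c}+c\,m_l^{-1/4}\big).$$
For large $h$, we have $a_h\ge1/(2c)$. We claim that, for every policy and conditionally on any history at the start of the epoch,
$$\mathbb E\,\xi(\mathcal F)\ge a_i\qquad\text{whenever }|\mathcal F|\le2m_{i+1}.\tag{15}$$
At level $0$, the label lies outside $\mathcal F$ with probability at least $1/2$, so (15) holds.

Let $i\ge1$ and $R'=\min(R,m_i)$. For a fixed $A\in\mathcal F$ and $j\le R'$, let $\xi^A_j$ be the value of $\xi$ for the $j$th subepoch and the family $A\cup\{Q_1,\dots,Q_{j-1}\}$. This family has at most $2m_i$ elements and is known when that subepoch starts. By induction,
$$H^A=\sum_{j\le R'}(a_{i-1}-\xi_j^A)$$
is a sum of at most $m_i$ terms with nonpositive conditional means, each in an interval of length $1$. Hoeffding's lemma gives $\mathbb Ee^{sH^A}\le e^{s^2m_i/8}$ for $s>0$. Hence $H=\max\{0,\max_{A\in\mathcal F}H^A\}$ satisfies
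$$\mathbb EH\le\sqrt{\tfrac12m_i\ln(|\mathcal F|+1)}\le m_i^{3/4}.$$

If $Q\in\mathcal F$, then $D/\beta_i\ge\nu_i^{-1}\sum_{j\le R'}\xi^Q_j$. Also, $a_{i-1}R'/\nu_i\le1$. In all cases, therefore,
$$\xi(\mathcal F)\ge(a_{i-1}R'-H)/\nu_i.$$
Since $\mathbb ER'\ge\nu_i(1-e^{-c})$, taking expectations proves (15).

*End of the proof.* If a policy uses at most $2m_{h+1}$ configurations, its top label lies in a fixed family of at most that size. By (15), its expected waste is at least $\beta_h/(2c)$. For large $h$ and small $\zeta$, its cost exceeds that of the reference policy by a factor greater than $1+1/(3hc^2)$.

For large $h$ we have $m_{i+2}\ge2^{m_i}$, so $m_{h+1}$ is at least a tower of $\lfloor h/2\rfloor$ twos. Take $h=\lfloor(n-2)/11\rfloor$ and add unreachable modes. $\square$

At this accuracy, Theorems 1 and 3 together show that the worst-case menu size is a tower of height $\Theta(n)$.

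## 5 Discussions

In this section, we give some extensions and state the limits of the results.

### 5.1 Weaker Assumptions

When $c^-=0$, the proof of Theorem 1 uses only the continuity of $g$, the bound $g(a,\theta)\ge E\cdot a$, and the case $\chi=1$ of
$$g(a',\theta)\le g(a,\theta)+\chi\,E\cdot(a'-a)\qquad(a'\ge a).$$
This last inequality enters once, in the cost of holding the floor. For any $\chi\ge1$, the proof works with $\delta=\varepsilon/(30\chi)$, and the menu size then also depends on $\chi$. This allows mode-dependent electricity prices and cooling costs that couple the blocks, as long as they satisfy these two bounds.

In the integer model, each block may instead have any nonnegative convex nondecreasing energy cost. Split the block into single servers whose energy prices are the successive marginal costs. The bound is unchanged, because it does not depend on $B$.

Periodic data are covered by adding the position in the period to the mode.

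### 5.2 Limitations

The results require observed modes and stationary or periodic data. They do not cover the arbitrarily time-varying finite-horizon model of [1]. From a nonzero initial configuration, the error is measured against $V(0,\theta_0)$.

Theorem 3 limits the size of menus, not the running time of all algorithms. It also leaves open whether much smaller menus suffice for the particular queueing costs of [1].

## 6 Conclusion

In stationary robust data center control with linear energy and switching costs and a monotone QoS cost, the number of configurations needed for near-optimal operation from the all-off state depends only on the number of modes and the accuracy. For convex fluid models with a fixed number of modes, this gives an approximation scheme with no exponential dependence on the number of blocks.

Two questions remain. The first is whether policies that are not stored as explicit menus can be computed with an elementary dependence on $n$ and $1/\varepsilon$. The second is whether a similar theorem holds when the mode is hidden.
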